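\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[top=3cm,left=3cm,right=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nn}{\mathbb{N}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dmu}{\,\mathrm{d}\mu}
\newcommand{\flow}{\underline{f}}
\newcommand{\fup}{\overline{f}}

\title{A short proof of the \\ gapped subadditive ergodic theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Let $T$ preserve a probability measure~$\mu$, and let $(f_n)_{n\in\nn}$ be measurable functions with integrable positive parts such that, almost surely,
  \[
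    f_{n+\sigma_n+m} \leq f_n + \rho_n + f_m \circ T^{n+\sigma_n}.
  \]
  Here the gaps $\sigma_n = o(n)$ are nonnegative integers with $\sigma_1 = 0$, and the errors $\rho_n$ are nonnegative, integrable and almost surely~$o(n)$. A theorem of Raqu\'epas, which contains Kingman's, says that $f_n/n$ then converges almost surely. We prove it by applying Fatou's lemma to the increments under~$T$ of one explicit maximum. The proof uses no other ergodic theorem, no maximal inequality, no tiling of orbits and no truncation. A variant shows that almost sure convergence persists without the assumption $\sigma_1 = 0$.
\end{abstract}

\section{Introduction}

This note is about a probability space $(X,\mathcal{F},\mu)$, a measurable map $T : X \to X$ preserving~$\mu$, and measurable functions $f_n : X \to [-\infty,\infty)$ that satisfy the gapped almost subadditivity condition
\begin{equation}
\label{eq:gap}
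  f_{n+\sigma_n+m} \leq f_n + \rho_n + f_m \circ T^{n+\sigma_n}
  \qquad (n,m \in \nn = \{1,2,\dotsc\}).
\end{equation}
R.~Raqu\'epas~\cite{Ra} introduced this condition in order to treat relative entropies of decoupled measures on shift spaces. He proved that $f_n/n$ converges almost surely when the positive parts $f_{n,+}$ and the errors $\rho_n \geq 0$ are integrable, the gaps and errors are sublinear, and $\sigma_1 = 0$. We give a short proof of this result, stated below as Theorem~\ref{thm:as}. We then recover, as Theorem~\ref{thm:mean}, the companion result on integrals, which assumes in addition that $\int \rho_n \dmu = o(n)$.

The idea is the following. Given $a < b$, we write down integrable functions $W_N$ such that, at points where $f_n/n$ oscillates across $[a,b]$, applying~$T$ increases $W_N$ by at least $b-a$ once $N$ is large. Invariance of~$\mu$ allows this only on a null set.

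The ingredients have a history. Integrating the difference between a finite maximum and its translate is A.M.~Garsia's device~\cite{Ga}, and passing to the limit in such a difference on an invariant set is how Birkhoff's theorem is proved in~\cite[Theorem~4.1.2]{KH}. The closest ancestor of our argument is E.~Bishop's proof of his upcrossing inequality~\cite{Bi66,Bi67}; see~\cite{Sh} for an exposition. For additive sequences, $W_N$ is essentially Bishop's maximum over families of intervals, restricted to a single interval. Upcrossing inequalities for gapless subadditive sequences were obtained by M.~Krawczak~\cite{Kr}, building on unpublished work of Smeltzer, and by M.~Hochman~\cite{Ho}. We have not compared our formulas with those of~\cite{Kr}, and we claim no priority for this kind of maximum. Our point is that one interval suffices, that no crossings need to be counted, and that gaps and errors then cost a single line.

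\section{Gapped subadditivity along a single orbit}

No measure is involved in this section. Let the $\sigma_n$ be nonnegative integers with $\sigma_n = o(n)$ and $\sigma_1 = 0$, let $\rho_n : X \to [0,\infty)$, and set
\[
  f_0 := 0, \qquad
  h := f_{1,+} + \rho_1, \qquad
  \flow := \liminf_{n\to\infty} \frac{f_n}{n}, \qquad
  \fup := \limsup_{n\to\infty} \frac{f_n}{n}.
\]
Wherever~\eqref{eq:gap} holds, its case $n = 1$ and the bound $f_1 \leq h$ give
\begin{equation}
\label{eq:one}
  f_{m+1} \leq h + f_m \circ T \qquad (m \geq 0).
\end{equation}
For real numbers $a < b$, define
\[
  V_{i,j} := ai + f_{j-i} \circ T^i - bj
  \qquad\text{and}\qquad
  W_N := \max_{0 \leq i \leq j \leq N} V_{i,j}.
\]
Since $V_{0,0} = 0$, we have $0 \leq W_N < \infty$.

\begin{lemma}
\label{lem:orbit}
  Let $x$ be a point at which~\eqref{eq:gap} holds for all $n,m \in \nn$ and at which $\rho_n/n \to 0$. Then, at~$x$:
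  \begin{enumerate}
    \item[\textnormal{(i)}] $W_N - W_N \circ T \leq h + |b|$ for all $N$;
    \item[\textnormal{(ii)}] if $\flow < a$ and $\fup > b$, then $W_N - W_N \circ T \leq a - b$ for all large enough $N$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  All functions are evaluated at~$x$. If the maximum $W_N$ is attained at a pair $(i,j)$ with $i \geq 1$, then by the definition of $V_{i,j}$,
  \begin{equation}
  \label{eq:shift}
    W_N = V_{i-1,j-1} \circ T + a - b \leq W_N \circ T + a - b.
  \end{equation}
  If it is attained at $(0,j)$ with $j \geq 1$, then~\eqref{eq:one} gives $W_N \leq V_{0,j-1} \circ T + h - b \leq W_N \circ T + h - b$. If it is attained at $(0,0)$, then $W_N = 0 \leq W_N \circ T$. This proves~(i).

  For~(ii), since $\flow < a$ and both $\rho_n$ and $\sigma_n$ are $o(n)$, we can choose $n$ with $f_n + \rho_n \leq a\ell$, where $\ell := n + \sigma_n \geq 1$. For every $j > \ell$, condition~\eqref{eq:gap} gives
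  \begin{equation}
  \label{eq:exchange}
    V_{0,j} = f_j - bj \leq a\ell + f_{j-\ell} \circ T^{\ell} - bj = V_{\ell,j}.
  \end{equation}
  Since $\fup > b$, the sequence $(f_j - bj)_{j\in\nn}$ is unbounded above, so $W_N > W_\ell$ for all large~$N$. For such~$N$, a maximizing pair $(i,j)$ has $j > \ell$. By~\eqref{eq:exchange} we may take it with $i \geq 1$, and then~\eqref{eq:shift} applies.
\end{proof}

\section{Main result}

J.F.C.~Kingman's theorem~\cite{Ki} is the case of the next statement with no gaps and no errors; gapless versions with errors are due to Y.~Derriennic~\cite{De} and K.~Sch\"urger~\cite{Sc}. The short proofs of Kingman's theorem in~\cite{KW,St,AB,RT} cut a long orbit into good and bad pieces by means of a bounded stopping time, and then estimate the contributions of the bad pieces and of the remainder. The only earlier proof of the gapped theorem that we know of, the one in~\cite{Ra}, follows that plan, with three auxiliary parameters and repeated use of Birkhoff's theorem. Lemma~\ref{lem:orbit} replaces all of this.

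\begin{theorem}[{\cite[Theorem~3.1]{Ra}}]
\label{thm:as}
  Let $T$ preserve the probability measure $\mu$, and suppose that
  \begin{itemize}
    \item the functions $f_n$ are measurable, with $f_{n,+} \in L^1(\mathrm{d}\mu)$;
    \item the $\sigma_n$ are nonnegative integers, with $\sigma_n = o(n)$ and $\sigma_1 = 0$;
    \item the functions $\rho_n \in L^1(\mathrm{d}\mu)$ are nonnegative, with $\rho_n/n \to 0$ almost surely;
    \item the inequality~\eqref{eq:gap} holds almost surely for all $n,m \in \nn$.
  \end{itemize}
  Then $f := \lim_{n\to\infty} f_n/n$ exists almost surely. It is almost surely $T$-invariant, and $f_+ \in L^1(\mathrm{d}\mu)$.
\end{theorem}

\begin{proof}
  After a change on a null set, $f_n$ and $\rho_n$ never take the value $+\infty$, and Lemma~\ref{lem:orbit} applies at almost every point. For convergence, it suffices to show that
  \[
    E := \{x : \flow(x) < a \text{ and } \fup(x) > b\}
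  \]
  is null for each pair of rationals $a < b$.
  \begin{description}
    \item[Step 1] The set $E$ is invariant. Indeed, \eqref{eq:one} gives $\flow \leq \flow \circ T$ and $\fup \leq \fup \circ T$ almost surely. In each inequality the arctangents of the two sides have the same integral, so equality holds almost surely. Hence $\one_E \circ T = \one_E$ almost surely.

    \item[Step 2] The set $E$ is null. Each $W_N$ is integrable, being the maximum of the finitely many integrable functions $(V_{i,j})_+$. By Step~1, the integral of $W_N - W_N \circ T$ over $E$ therefore vanishes. Part~(i) of the lemma bounds these differences above by one integrable function, so Fatou's lemma and part~(ii) yield
    \[
      0 = \limsup_{N\to\infty} \int_E (W_N - W_N \circ T) \dmu
      \leq \int_E \limsup_{N\to\infty}\, (W_N - W_N \circ T) \dmu
      \leq (a-b)\,\mu(E).
    \]
    As $a < b$, this forces $\mu(E) = 0$.
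  \end{description}
  Thus the limit exists, and it is invariant by Step~1. Finally, iterating~\eqref{eq:one} gives $f_n \leq \sum_{k=0}^{n-1} h \circ T^k$ almost surely, so $\int f_+ \dmu \leq \int h \dmu$ by Fatou's lemma.
\end{proof}

\begin{remark}
  In~\cite[Remark~3.2]{Ra}, the assumption $\sigma_1 = 0$ is dropped when $\flow \leq \flow \circ T$ is known in advance. Almost sure convergence in fact requires neither. To see this, put $s := 1 + \sigma_1$ and
  \[
    P := \{i \geq 0 : \one_E \circ T^i = \one_E \text{ almost surely}\}.
  \]
  This set contains $0$ and is closed under sums and nonnegative differences. It contains every $n + \sigma_n$, by the argument of Step~1 applied to~\eqref{eq:gap} at fixed~$n$. Restrict the maximum defining $W_N$ to $i \in P$. Almost surely, each pair $(i,j)$ in that maximum falls under one of the following cases:
  \begin{align*}
    V_{i,j} &= V_{i-s,j-s} \circ T^s + s(a-b) && \text{if } i \geq s, \\
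    V_{i,j} &\leq V_{i,j-s} \circ T^s + h \circ T^i - sb && \text{if } i < s \text{ and } j \geq 2s, \\
    V_{i,j} &\leq W_{2s} && \text{if } j < 2s.
  \end{align*}
  Hence $W_N - W_N \circ T^s$ is at most the integrable function $W_{2s} + s|b| + \sum_{i<s} h \circ T^i$. For almost every $x \in E$ and each $i \in P$ with $i < s$, the point $T^i x$ lies in~$E$. Arguing as for~\eqref{eq:exchange} at that point, with $n \geq s$, we find $\ell_i \in P$ such that $\ell_i \geq s$ and $V_{i,j}(x) \leq V_{i+\ell_i,j}(x)$ for all $j > i + \ell_i$. Since $W_N(x) \to \infty$, the maximum is eventually attained with $i \geq s$, and then $W_N(x) - W_N(T^s x) \leq s(a-b)$. Step~2, with $T^s$ in place of~$T$, gives $\mu(E) = 0$.

  The limit may now fail to be $T$-invariant. For example, let $T$ swap the two equally likely points of $\{0,1\}$, let $\sigma_n \in \{0,1\}$ make $n + \sigma_n$ even, and take $\rho_n = 1$ and $f_n(x) = nx$.
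\end{remark}

It remains to identify the integral of the limit. Here we use Birkhoff's theorem: if $S$ preserves~$\mu$ and $g$ is integrable, then $\frac 1k \sum_{i=0}^{k-1} g \circ S^i$ converges almost surely to an integrable function $g^*$ with the same integral as~$g$. This is itself the additive case of Theorem~\ref{thm:as}, combined with the uniform integrability of the averages.

\begin{theorem}[{\cite[Theorem~3.3]{Ra}}]
\label{thm:mean}
  Under the hypotheses of Theorem~\ref{thm:as}, suppose also that $\int \rho_n \dmu = o(n)$. Then, in $[-\infty,\infty)$,
  \[
    \lim_{n\to\infty} \frac 1n \int f_n \dmu = \int f \dmu.
  \]
\end{theorem}

\begin{proof}
  We bound the upper limit first, and then the lower limit.
  \begin{description}
    \item[Step 1] The functions $\frac 1n \big(\sum_{k=0}^{n-1} h \circ T^k - f_n\big)$ are almost surely nonnegative and converge to $h^* - f$. Applying Fatou's lemma and cancelling the finite number $\int h^* \dmu = \int h \dmu$, we get
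    \[
      \limsup_{n\to\infty} \frac 1n \int f_n \dmu \leq \int f \dmu.
    \]

    \item[Step 2] Fix $n \in \nn$ and $M > 0$, and put $\ell := n + \sigma_n$ and $g := \max\{f_n + \rho_n, -M\} \in L^1(\mathrm{d}\mu)$. Using~\eqref{eq:gap} $k$ times, and then $f_n \leq g$, gives $f_{k\ell+n} \leq \sum_{i=0}^{k} g \circ T^{i\ell}$ almost surely. Divide by $k+1$ and let $k \to \infty$. Birkhoff's theorem for $S = T^\ell$ gives $\ell f \leq g^*$, so $\ell \int f \dmu \leq \int g \dmu$. By monotone convergence as $M \to \infty$,
    \[
      (n + \sigma_n) \int f \dmu \leq \int f_n \dmu + \int \rho_n \dmu.
    \]
    Dividing by $n$ shows that $\int f \dmu \leq \liminf_{n\to\infty} \frac 1n \int f_n \dmu$. \qedhere
  \end{description}
\end{proof}

\end{document}
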